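\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{remark}{Remark}
\newtheorem{assump}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\om}{\bm{\omega}}
\newcommand{\omh}{\widehat{\bm{\omega}}}
\newcommand{\ph}{\bm{\phi}}

\title{Learning chemical reaction networks from empirical rates:\\
a short proof of consistency and asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the two limit theorems of Zhang, Klus, Conrad and
Sch\"utte for the $l^1$-regularized likelihood estimator of a chemical reaction
network. Once the likelihood is written in terms of empirical jump rates, strong
consistency follows from one scalar inequality, and asymptotic normality follows
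by reading the optimality condition as a linear system. We use no stochastic
integrals, no second derivatives and no convexity of the objective function.
The proof also removes one assumption of the original theorems and weakens another.
\end{abstract}

\noindent\textbf{AMS} 92C42, 62M05, 62F12

\section{Introduction}
\label{sec-intro}

A chemical system with few molecules is commonly described by a continuous-time
Markov chain, whose jump rates are called propensity functions~\cite{AK}. To
learn these functions from a trajectory of length $T$, Zhang, Klus, Conrad and
Sch\"utte~\cite{ZKCS} expand them in basis functions, enforce positivity with a
smooth approximation $G_\epsilon$ of $\max(\cdot,0)$, and maximize the likelihood
under an $l^1$ penalty of strength $\lambda$. Their main results state that the
estimator is strongly consistent and asymptotically normal when $T\to\infty$ and
$\epsilon,\lambda\to0$ at suitable rates \cite[Theorems~1 and~2]{ZKCS}.
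(We follow the numbering of the arXiv version.)

Our purpose is to prove both theorems by elementary means, in three steps.
First we group the data by state and reaction channel. The objective function
then depends only on finitely many occupation times and empirical rates, whose
limits come from independent Poisson processes. Next we compare the objective at
the minimizer with its value at the true parameter, which gives consistency.
Finally we observe that, up to negligible errors, the optimality condition is the
normal equation of a weighted least squares fit to the empirical rates. The
weights converge, and asymptotic normality follows.

We now describe earlier work and what we take from it. The only proof of these
two theorems that we know of is the original one. It rests on a boundedness lemma
for the minimizers, Kullback--Leibler divergences at their limit points, an
expansion of the score with an integrated Hessian, estimates for two derivatives
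of both $G_\epsilon$ and $\ln G_\epsilon$, and the functional martingale central
limit theorem \cite[Lemmas~2--7 and Appendix~D]{ZKCS}. The standard way to shorten
such a proof is the convexity method of Hjort and Pollard~\cite{HP}; see
Knight and Fu~\cite{KF} for the Lasso. Besides limit theorems for the data, that
method would require the log-concavity of $G_\epsilon$, a quadratic expansion of
the objective with $\epsilon$ varying, and the lemmas on minimizers of convex
random functions. A general theory of penalized estimators on compact parameter
sets, with applications to counting processes, is developed in~\cite{YY}.

Our tools are classical. The limit theorem for empirical rates is due to
Albert~\cite{Albert}. We include a proof, which adapts Billingsley's use of a
separate source of randomness for each state~\cite{Bill} and the random index
argument of Anscombe and R\'enyi~\cite{Ans,Renyi}. The plan of treating a
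likelihood estimator as a function of cell frequencies, with a squared distance as
a lower bound and without second derivatives, follows Birch's treatment of
multinomial models~\cite{Birch}. The weighted least squares form of likelihood
equations is familiar from generalized linear models~\cite{NW}, and the reduction
to a sphere in our consistency proof is a variant of \cite[Lemma~2]{HP}. For
reaction networks, Reeves and Bhat~\cite{RB} sketch a route through empirical
rates to the consistency of neural network models. A state-by-state decomposition
of the likelihood is also used in~\cite{LGK} for birth--death processes.

Combining these tools simplifies the analysis in three respects. Firstly, the
consistency argument is global, so the minimizers need not be bounded beforehand.
In particular, Assumption~6 of~\cite{ZKCS} can be dropped. Secondly, the objective
is differentiated only once and is never expanded. We need just two bounds on
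$G_\epsilon$, and the condition $\epsilon=\mathcal O(T^{-\alpha})$ relaxes to
$\epsilon\ln T\to0$. Thirdly, beyond the Poisson construction of the chain, the
only probabilistic inputs are the ergodic theorem for finite chains, the strong
law and the central limit theorem for a Poisson process, Kolmogorov's inequality,
and Slutsky's theorem.

Like~\cite{ZKCS}, we treat a fully observed system with finitely many states and a
fixed set of basis functions. Partial observations and infinite state spaces are
outside our scope.

Section~\ref{sec-forward} introduces the model and Section~\ref{sec-inverse} the
estimator. Section~\ref{sec-example} gives two small examples that illustrate the
hypotheses, and Section~\ref{sec-asymptotics} states the theorems. The bounds on
$G_\epsilon$ are in Appendix~\ref{app-g}, the limits of the empirical rates in
Appendix~\ref{app-rates}, and the proofs of the theorems in
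Appendix~\ref{app-proofs}.

\section{Reaction networks with one clock per cell: forward problem}
\label{sec-forward}

Let $\mathbb X\subseteq\mathbb N^n$ be the set of possible copy-number vectors of
$n$ species. The network has $K$ reaction channels, with distinct nonzero state
change vectors $v_i\in\mathbb Z^n$ and propensity functions
$a_i^*\colon\mathbb X\to[0,\infty)$. Its state $X(t)$ is the Markov chain on
$\mathbb X$ that jumps from $x$ to $x+v_i$ at rate $a_i^*(x)$. The initial
distribution is arbitrary.

We call a pair $r=(i,x)$, with $1\le i\le K$ and $x\in\mathbb X$, a \emph{cell},
and write $a_r=a_i^*(x)$. The set of \emph{active} cells is
$\mathcal A=\{r: a_r>0\}$. Let $S_r(T)$ be the time spent at $x$ during $[0,T]$,
and let $M_r(T)$ be the number of jumps from $x$ to $x+v_i$ in this period.

The chain can be constructed from independent Poisson processes $\mathcal P_r$ of
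rates $a_r$, one for each cell. The clock of $\mathcal P_{(i,x)}$ runs only while
the chain is at $x$, and each jump of this process moves the chain to $x+v_i$.
Thus
\begin{equation}
  M_r(T)=\mathcal P_r\big(S_r(T)\big),\qquad T\ge0.
  \label{clock}
\end{equation}
This is the usual random time change representation~\cite{AK}, with each cell
regarded as a separate reaction of propensity $a_r\mathbf 1_{\{x\}}$. Our results
concern only the law of the trajectory, so we may use this construction throughout.

\section{Learning from empirical rates: inverse problem}
\label{sec-inverse}

We recall the estimator of \cite[Subsection~3.3]{ZKCS} and then express it in
terms of cells.

\subsection{The sparse minimization problem}

We are given basis functions $\varphi_1,\dots,\varphi_N\colon\mathbb X\to\mathbb R$
and a partition $\mathcal I_1,\dots,\mathcal I_K$ of $\{1,\dots,N\}$, which assigns
them to the channels. For $r=(i,x)$, let $\ph_r\in\mathbb R^N$ have $j$th component
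$\varphi_j(x)$ if $j\in\mathcal I_i$, and $0$ otherwise. A parameter
$\om\in\mathbb R^N$ gives the cell $r$ the rate $G_\epsilon(\ph_r^\top\om)$, where
\[
  G_\epsilon(z)=\epsilon\ln\big(1+e^{z/\epsilon}\big)\quad(\epsilon>0),
  \qquad G_0(z)=\max(z,0).
\]
Suppose that during $[0,T]$ the chain visits $y_0,\dots,y_M$, stays there for
times $t_0,\dots,t_M$, and leaves $y_l$ through channel $i_l$ for $l<M$. The
negative log-likelihood is
\begin{equation}
  -\ln\mathcal L^{(T,\epsilon)}(\om)
  =\sum_{l=0}^{M}t_l\sum_{i=1}^K G_\epsilon\big(\ph_{(i,y_l)}^\top\om\big)
  -\sum_{l=0}^{M-1}\ln G_\epsilon\big(\ph_{(i_l,y_l)}^\top\om\big).
  \label{likelihood}
\end{equation}
Given $\epsilon=\epsilon(T)>0$ and $\lambda=\lambda(T)>0$, the estimator
$\omh=\om^{(T,\epsilon,\lambda)}$ minimizes
\begin{equation}
  J(\om)=-\frac1T\ln\mathcal L^{(T,\epsilon)}(\om)+\lambda\|\om\|_1,
  \qquad \om\in\mathbb R^N.
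  \label{objective}
\end{equation}

\subsection{The objective function as a sum over cells}

Define the occupation fractions and the empirical rates by
\[
  s_r=\frac{S_r(T)}{T},\qquad b_r=\frac{M_r(T)}{S_r(T)},
\]
with $0/0=0$. Collecting the terms of \eqref{likelihood} that belong to the same
cell gives
\begin{equation}
  J(\om)=\sum_r s_r\Big[G_\epsilon(\ph_r^\top\om)
  -b_r\ln G_\epsilon(\ph_r^\top\om)\Big]+\lambda\|\om\|_1 .
  \label{cells}
\end{equation}
For each $b\ge0$, the function $g-b\ln g$ is bounded below on $g>0$. Hence the
continuous function $J$ tends to infinity with $\|\om\|_1$, and a minimizer
exists. We do not need uniqueness: $\omh$ may be any minimizer, chosen as a
measurable function of the trajectory.

\section{Examples}
\label{sec-example}

Both examples concern a single molecule moving around the cycle
$A\to B\to C\to A$ at unit rates. The states are the unit vectors $e_1,e_2,e_3$,
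the propensities are $a_i^*(x)=x^{(i)}$, and the invariant distribution is
uniform. Channels $2$ and $3$ have the single basis functions $x^{(2)}$ and
$x^{(3)}$, respectively.

\subsection{Example 1: three kinds of cells}

Give channel $1$ the basis function $x^{(1)}-x^{(2)}$. The equations
$G_0(\ph_r^\top\om)=a_r$ have the unique solution $\om^*=(1,1,1)^\top$. The cell
$(1,e_1)$ is active, the cell $(1,e_2)$ has $\ph_r^\top\om^*<0$, and the cell
$(1,e_3)$ has $\ph_r=0$. These are the three kinds of cells allowed in
Theorem~\ref{thm-normal} below, which here gives the limiting covariance $3I$.

\subsection{Example 2: a coefficient determined by inactive cells}

Now give channel $1$ the basis functions $x^{(1)}$ and $x^{(2)}-x^{(3)}$, with
coefficients $\omega_1$ and $\omega_2$. The equations for this channel are
$G_0(\omega_1)=1$ and $G_0(\omega_2)=G_0(-\omega_2)=0$. Their solution $(1,0)$ is
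again unique, although the second basis function vanishes at the only state where
the channel can fire.

\section{Asymptotic analysis of the sparse estimator}
\label{sec-asymptotics}

We work under the following hypotheses, which are Assumptions~1, 2 and~5
of~\cite{ZKCS}. Unless stated otherwise, limits are taken as $T\to\infty$.

\begin{assump}
  \label{a-finite}
  There are only finitely many states in $\mathbb X$.
\end{assump}

\begin{assump}
  \label{a-ergodic}
  The chain is ergodic, and its unique invariant distribution $\pi$ gives positive
  mass to every state.
\end{assump}

\begin{assump}
  \label{a-unique}
  Exactly one $\om^*\in\mathbb R^N$ satisfies $G_0(\ph_r^\top\om^*)=a_r$ for all
  cells $r$.
\end{assump}

For $r=(i,x)$ we write $\pi_r=\pi(x)$, and we define the information matrix
\begin{equation}
  \mathcal F=\sum_{r\in\mathcal A}\frac{\pi_r}{a_r}\,\ph_r\ph_r^\top .
  \label{fisher}
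\end{equation}

\begin{remark}
  If $j,j'\in\mathcal I_i$, then $\mathcal F_{j,j'}$ is the sum of
  $\varphi_j(x)\varphi_{j'}(x)\pi(x)/a_i^*(x)$ over the states with $a_i^*(x)>0$.
  Entries that link different channels vanish. This is the matrix of~\cite{ZKCS}.
  The sum there is written over all of $\mathbb X$, and its terms with zero
  denominator have to be omitted; such states carry no weight in the covariance
  formula of \cite[Lemma~6]{ZKCS}, from which the matrix is obtained.
\end{remark}

The two theorems below are proved in Appendix~\ref{app-proofs}.

\begin{theorem}
  \label{thm-consistent}
  Under Assumptions~\ref{a-finite}--\ref{a-unique}, if $\lambda(T)\to0$ and
  $\epsilon(T)\to0$, then $\omh\to\om^*$ almost surely.
\end{theorem}

\begin{theorem}
  \label{thm-normal}
  In addition to Assumptions~\ref{a-finite}--\ref{a-unique}, suppose that
  \begin{enumerate}
    \item $\sqrt T\,\lambda(T)\to0$ and $\epsilon(T)\ln T\to0$;
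    \item every cell $r\notin\mathcal A$ satisfies $\ph_r=0$ or
      $\ph_r^\top\om^*<0$.
  \end{enumerate}
  Then $\mathcal F$ is positive definite, and $\sqrt T(\omh-\om^*)$ converges in
  distribution to $\mathcal N(0,\mathcal F^{-1})$.
\end{theorem}

\begin{remark}[Comparison with the original statements]
  These results contain Theorems~1 and~2 of~\cite{ZKCS}.
  \begin{enumerate}
    \item The original requirement $\epsilon(T)=\mathcal O(T^{-\alpha})$,
      $\alpha>0$, implies $\epsilon(T)\ln T\to0$.
    \item The second condition appears in~\cite{ZKCS} with a uniform bound
      $\ph_r^\top\om^*\le-c<0$. This is equivalent, since there are finitely many
      cells. The condition cannot simply be deleted from
      Theorem~\ref{thm-normal}: in Example~2 it fails and $\mathcal F$ is singular.
    \item Both original theorems also assume that, whenever the coefficient vector
      of a channel tends to infinity, the corresponding combination of basis
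      functions diverges at some state where that channel can fire
      \cite[Assumption~6]{ZKCS}. The sequence $(0,k)$, $k\ge1$, violates this in
      Example~2, to which Theorem~\ref{thm-consistent} still applies.
  \end{enumerate}
\end{remark}

\appendix

\section{Two bounds for the function $G_\epsilon$}
\label{app-g}

\begin{lemma}
  \label{lem-g}
  For $\epsilon>0$,
  \begin{align*}
    0<G_\epsilon(z)-G_0(z)&\le\epsilon\,e^{-|z|/\epsilon}, && z\in\mathbb R,\\
    \big|G_\epsilon'(z)-\mathbf 1_{\{z>0\}}\big|&\le e^{-|z|/\epsilon}, && z\ne0.
  \end{align*}
\end{lemma}

\begin{proof}
  We have $G_\epsilon(z)-G_0(z)=\epsilon\ln(1+e^{-|z|/\epsilon})$. Use
  $\ln(1+u)\le u$ for the first bound, and differentiate this identity for the
  second.
\end{proof}

\section{A limit lemma on empirical rates}
\label{app-rates}

The following classical fact~\cite{Albert} is all that we need to know about the
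data. Its proof follows \cite{Ans,Bill,Renyi}.

\begin{lemma}
  \label{lem-rates}
  Under Assumptions~\ref{a-finite} and~\ref{a-ergodic}, the following hold.
  \begin{enumerate}
    \item Almost surely, $s_r\to\pi_r$ and $b_r\to a_r$ for every cell $r$. If
      $r\notin\mathcal A$, then $b_r=0$ for all $T$.
    \item The variables $\sqrt T(b_r-a_r)$, $r\in\mathcal A$, converge jointly in
      distribution to independent centered Gaussian variables with variances
      $a_r/\pi_r$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  The almost sure limit $s_r\to\pi_r$ is the ergodic theorem for finite
  irreducible chains \cite[Theorem~3.8.1]{Norris}. In particular
  $S_r(T)\to\infty$, so \eqref{clock} and the strong law
  $\mathcal P_r(t)/t\to a_r$ give $b_r\to a_r$. If $a_r=0$, then
  $\mathcal P_r\equiv0$.

  For the second claim, put $Y_r(t)=\mathcal P_r(t)-a_rt$. Once $s_r>0$, we have
  \begin{equation}
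    \sqrt T\,(b_r-a_r)=\frac1{s_r}\,\frac{Y_r(s_rT)}{\sqrt T}.
    \label{rate-error}
  \end{equation}
  The variables $Y_r(\pi_rT)/\sqrt T$ are independent, and they converge in
  distribution to $\mathcal N(0,a_r\pi_r)$ by the central limit theorem. To replace
  $\pi_r$ by $s_r$, fix $\eta>0$ and $0<\delta<\pi_r$. Kolmogorov's inequality says
  that the largest absolute partial sum of independent centered variables with
  total variance $V$ exceeds $c$ with probability at most $V/c^2$. Apply it to the
  increments of $Y_r$ over a time $\delta T$, forwards and backwards from $\pi_rT$.
  (Use dyadic grids, and pass to the limit by right continuity.) In each direction
  $V=a_r\delta T$, so
  \[
    \mathbf P\Big(\big|Y_r(s_rT)-Y_r(\pi_rT)\big|>\eta\sqrt T\Big)
    \le\mathbf P\big(|s_r-\pi_r|>\delta\big)+\frac{2a_r\delta}{\eta^2}.
  \]
  Letting $T\to\infty$ and then $\delta\to0$ shows that
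  $\big(Y_r(s_rT)-Y_r(\pi_rT)\big)/\sqrt T\to0$ in probability. The claim now
  follows from \eqref{rate-error} and Slutsky's theorem.
\end{proof}

\section{Proofs of the theorems in Section~\ref{sec-asymptotics}}
\label{app-proofs}

Write $z_r=\ph_r^\top\omh$ and $z_r^*=\ph_r^\top\om^*$. Up to and including
equation~\eqref{normal-eq}, we argue deterministically on a fixed trajectory for
which the first part of Lemma~\ref{lem-rates} holds.

\begin{proof}[Proof of Theorem~\ref{thm-consistent}]
  For $b,g>0$, let $D(b,g)=g-b-b\ln(g/b)$ and $D(0,g)=g$. The inequality
  $\ln u\le2(\sqrt u-1)$ gives
  \[
    D(b,g)\ge\big(\sqrt g-\sqrt b\,\big)^2,\qquad b\ge0,\ g>0.
  \]
  Moreover, $D(b,g)$ differs from $g-b\ln g$ by a term that does not depend on $g$.
  Therefore \eqref{cells} and $J(\omh)\le J(\om^*)$ imply
  \begin{equation}
    \sum_r s_r\Big(\sqrt{G_\epsilon(z_r)}-\sqrt{b_r}\Big)^2
    \le\sum_r s_r\,D\big(b_r,G_\epsilon(z_r^*)\big)+\lambda\|\om^*\|_1 .
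    \label{basic}
  \end{equation}
  The right-hand side tends to zero. Indeed, for $r\in\mathcal A$ both arguments of
  $D$ tend to $a_r>0$, while for $r\notin\mathcal A$ the value of $D$ is
  $G_\epsilon(z_r^*)\le\epsilon$. Since $s_r\to\pi_r>0$ and $b_r\to a_r$, it
  follows that $G_\epsilon(z_r)\to a_r$ for every $r$. As
  $|G_\epsilon-G_0|\le\epsilon$, we obtain
  \[
    h(\omh)\to0,\qquad\text{where}\quad
    h(\om)=\sum_r\big|G_0(\ph_r^\top\om)-G_0(\ph_r^\top\om^*)\big|.
  \]
  The function $h$ is continuous, and by Assumption~\ref{a-unique} it vanishes only
  at $\om^*$. Because $G_0$ is monotone, each term of $h$ is nondecreasing along
  every ray starting at $\om^*$. Hence, for every $\delta>0$,
  \[
    \inf_{\|\om-\om^*\|_2\ge\delta}h(\om)=\min_{\|\om-\om^*\|_2=\delta}h(\om)>0,
  \]
  and so $\|\omh-\om^*\|_2<\delta$ for all large $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-normal}]
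  Suppose that $\bm u^\top\mathcal F\bm u=0$. Then $\ph_r^\top\bm u=0$ for all
  $r\in\mathcal A$. By the second condition, $\om^*+t\bm u$ therefore satisfies
  all the equations of Assumption~\ref{a-unique} when $t$ is small. Thus
  $\bm u=0$, and $\mathcal F$ is positive definite.

  The penalty in \eqref{cells} is $\lambda$-Lipschitz in each coordinate. At a
  minimizer, each partial derivative of the smooth part of $J$ is consequently at
  most $\lambda$ in absolute value. Since $\lambda=o(T^{-1/2})$, this reads
  \begin{equation}
    \sum_r w_r\big(G_\epsilon(z_r)-b_r\big)\ph_r=o(T^{-1/2}),
    \qquad\text{where}\quad
    w_r=s_r\,\frac{G_\epsilon'(z_r)}{G_\epsilon(z_r)}.
    \label{first-order}
  \end{equation}
  Cells with $\ph_r=0$ contribute nothing. For every other cell,
  Theorem~\ref{thm-consistent} and the second condition give $z_r\to z_r^*\ne0$.
  Since $\epsilon\ln T\to0$,
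  \[
    \sqrt T\,e^{-|z_r|/\epsilon}
    =\exp\Big(-\frac{|z_r|-\frac12\epsilon\ln T}{\epsilon}\Big)\to0,
  \]
  so both bounds of Lemma~\ref{lem-g} are $o(T^{-1/2})$ at $z=z_r$. Two cases
  remain.
  \begin{enumerate}
    \item If $z_r^*<0$, then $b_r=0$, and the term of $r$ in \eqref{first-order}
      is $s_rG_\epsilon'(z_r)\ph_r=o(T^{-1/2})$.
    \item If $z_r^*>0$, that is, if $r\in\mathcal A$, then $z_r^*=a_r$. Hence
      $w_r\to\pi_r/a_r$ and
      \[
        G_\epsilon(z_r)-b_r=\ph_r^\top(\omh-\om^*)-(b_r-a_r)+o(T^{-1/2}).
      \]
  \end{enumerate}
  Substituting into \eqref{first-order} and multiplying by $\sqrt T$, we find that,
  almost surely,
  \begin{equation}
    \Big(\sum_{r\in\mathcal A}w_r\,\ph_r\ph_r^\top\Big)\sqrt T\,(\omh-\om^*)
    =\sum_{r\in\mathcal A}w_r\sqrt T\,(b_r-a_r)\,\ph_r+o(1).
    \label{normal-eq}
  \end{equation}
  The matrix on the left converges almost surely to the invertible matrix
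  $\mathcal F$. By the second part of Lemma~\ref{lem-rates} and Slutsky's theorem,
  the right-hand side converges in distribution to a centered Gaussian vector with
  covariance
  \[
    \sum_{r\in\mathcal A}\Big(\frac{\pi_r}{a_r}\Big)^2\,\frac{a_r}{\pi_r}\,
    \ph_r\ph_r^\top=\mathcal F .
  \]
  By Slutsky's theorem again, $\sqrt T(\omh-\om^*)$ converges in distribution to a
  centered Gaussian vector with covariance
  $\mathcal F^{-1}\mathcal F\mathcal F^{-1}=\mathcal F^{-1}$.
\end{proof}

\end{document}
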